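\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\theoremstyle{remark}
\newtheorem{rk}[lem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nn}[1]{\|#1\|}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Newton-Direction-Based ReLU-Thresholding Beyond Nearly Tight Frames: Sharp Conditions and Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
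Newton-Direction-Based ReLU-Thresholding (NDRT) and its pursuit variant (NDRTP) are known to recover nonnegative $k$-sparse signals when $\delta_{3k}+\sigma_1^2-\sigma_m^2$ is small. This condition admits only nearly tight frames and excludes Gaussian matrices. We show that for subgaussian matrices with an arbitrary mean column and arbitrary mixing of the rows, no condition on the spread $\sigma_1^2-\sigma_m^2$ is needed. With an explicit stepsize, NDRT converges linearly for every regularization parameter at which a computable effective rank exceeds $Ck\log(en/k)$. For correlated Gaussian matrices this order is necessary, whatever the stepsize. In particular, both algorithms succeed with $O(k\log(en/k))$ Gaussian or $0/1$ Bernoulli measurements and arbitrarily small regularization. For deterministic matrices the spread cannot be dropped, and we determine its exact trade-off with $\delta_{3k}$ for NDRT.

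\section{Introduction}

Nonnegative sparse signal recovery asks for a vector $x\in\R^n$, with $x\ge0$ and at most $k$ nonzero entries, given the measurements
\begin{equation}\label{model}
y=Ax+e,
\end{equation}
where $A\in\R^{m\times n}$, $m\le n$, and $e$ is noise. Thresholding methods alternate a descent step for $\frac12\nn{y-Az}^2$ with a truncation to $k$ entries. With the gradient direction, the standard guarantees in terms of the restricted isometry constant (RIC) are $\delta_{3k}<(\sqrt5-1)/2$ for iterative hard thresholding \cite{ZL} and $\delta_{3k}<1/\sqrt3$ for hard thresholding pursuit \cite{F}.

Meng and Zhao \cite{MZ} replaced the gradient by the regularized Newton direction $(A^\top A+\eps I)^{-1}A^\top(y-Az)$. Writing $\sigma_1\ge\dots\ge\sigma_m$ for the singular values of $A$, their analysis needs $\eps>\sigma_1^2$. Other scalings of the gradient are studied in \cite{MZ2,MZ3}. Bian, Sun, Zhao, Zhou and Meng \cite{B} combined the Newton direction with the rectified linear unit (ReLU) to obtain NDRT and NDRTP. Their main results \cite[Theorems 3.2 and 3.5]{B} allow every $\eps>0$, provided that, respectively,
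\begin{equation}\label{old}
\delta_{3k}+\sigma_1^2-\sigma_m^2<\frac{\sqrt5-1}{2}
\qquad\text{and}\qquad
\delta_{3k}+\sigma_1^2-\sigma_m^2<\frac1{\sqrt3}.
\end{equation}

These conditions are restrictive. Since $\sigma_1^2\ge(1-\delta_{3k})n/m$, they force $\sigma_m^2/\sigma_1^2\ge1-O(m/n)$, and then the Newton direction is almost parallel to the gradient direction. For a matrix with independent $\mathcal N(0,1/m)$ entries, $\sigma_1^2-\sigma_m^2$ is asymptotically $4\sqrt{n/m}$ \cite{BY}. This is about $7.3$ in the experiments of \cite{B}, so (\ref{old}) fails there at every sparsity level.

Our analysis uses the RIC of a multiple of $(AA^\top+\eps I)^{-1/2}A$. For $\eps=0$, constants of this kind were introduced by Qiu and Dogand\v zi\'c \cite{QD} and by Li, Liu and Mi \cite{LLM}; see also Tirer and Giryes \cite{TG}. With unit stepsize and $\eps=0$, this RIC is at least $1-m/n$, so the stepsize must be scaled correctly. The closest probabilistic result is due to Kasiviswanathan and Rudelson \cite{KR}: if $Z$ is centered subgaussian and $X$ is a \emph{fixed} matrix of stable rank at least $Ck\log(en/k)$, then $XZ$ is a restricted isometry up to scale. In our problem the left factor depends on $Z$, and the matrix need not be centered. Noncentered matrices are natural for nonnegative signals, and recovery from them by convex programming was established in \cite{KJ,SJC}.

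The contributions of this paper are as follows.
\begin{itemize}
\item \emph{Removal of the spread for random matrices.} Let $A=b\one^\top+TZ$, where $b$ and $T$ are arbitrary, $Z$ is subgaussian and $n\ge3m$. Put
\begin{equation}\label{rank}
p_i=\frac{\sigma_i^2}{\sigma_i^2+\eps},\qquad
r_\eps=\frac{\sum_ip_i}{p_1},\qquad
\la_\eps=\frac{n}{\sum_ip_i}.
\end{equation}
With high probability, NDRT with stepsize $\la_\eps$ recovers all nonnegative $k$-sparse signals, simultaneously for all $\eps$ with $r_\eps\ge Ck\log(en/k)$ (Theorem \ref{main}). So does NDRTP if the stable rank of $T$ is at least of this order.

\item \emph{A matching lower bound.} For $A=TZ$ with $Z$ Gaussian, an effective rank $r_\eps$ of order $k\log(en/k)$ is necessary for NDRT to attain any fixed linear rate (Theorem \ref{lower}).

\item \emph{The exact deterministic condition.} For any matrix, NDRT converges linearly with a suitable stepsize if
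\begin{equation}\label{new}
\frac{\delta_{3k}+\beta}{1+\delta_{3k}\beta}<\frac{\sqrt5-1}2,
\qquad\text{where}\quad
\beta=\frac{\sigma_1^2-\sigma_m^2}{\sigma_1^2+\sigma_m^2+2\eps}.
\end{equation}
Beyond this curve there are matrices for which no stepsize works (Theorem \ref{sharp}). The underlying Theorems \ref{ndrt} and \ref{ndrtp} contain those of \cite{B}.
\end{itemize}

Section 2 collects notation and recalls the algorithms. Section 3 treats deterministic matrices, Section 4 treats random matrices, and Section 5 concludes.

\section{Preliminaries and Algorithms}

\subsection{Notation and basic inequalities}

We write $\nn\cdot$ for the Euclidean and spectral norms, $\nn\cdot_F$ for the Frobenius norm, $\one$ for the all-ones vector, and $\phi=(\sqrt5+1)/2$. For $S\subseteq[n]=\{1,\dots,n\}$ with complement $\ol S$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The matrix $A_S$ is a column submatrix and $M_{SS}$ is a principal submatrix. The set $\mathcal L_k(v)$ consists of the indices of $k$ entries of largest magnitude, with ties broken arbitrarily, and $\cH_k(v)=v_{\mathcal L_k(v)}$. The ReLU map is $\Psi(v)_i=\max\{v_i,0\}$. We assume $3k\le n$. The RIC of order $s$ is $\delta_s=\max_{|S|\le s}\nn{I-A_S^\top A_S}$.

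\begin{defn}
For $\eps,\la>0$, let $W=(AA^\top+\eps I)^{-1}$ and $P_\eps=A^\top WA$. The whitened RIC of order $s$ is
\[
\theta_s=\max_{|S|\le s}\nn{I-\la(P_\eps)_{SS}},
\]
that is, the RIC of $\sqrt\la\,W^{1/2}A$. The noise gain is $\nu=\max_{|S|\le2k}\nn{\la A_S^\top W}$.
\end{defn}

The eigenvalues of $P_\eps$ are $p_1,\dots,p_m$ and $n-m$ zeros. Its trace is the effective dimension familiar from ridge regression. As $\eps$ grows from $0$ to $\infty$, $r_\eps$ decreases from the rank of $A$ to the stable rank $\nn A_F^2/\nn A^2$. Moreover,
\begin{equation}\label{count}
r_\eps\ge\tfrac12\,\#\{i:\sigma_i^2\ge\eps\}.
\end{equation}
We set $r_\eps=0$ if $A=0$. The factorization $\la A_S^\top W=(\sqrt\la\,W^{1/2}A_S)^\top\sqrt\la\,W^{1/2}$ gives
\begin{equation}\label{nu}
\nu^2\le\frac{(1+\theta_{2k})\la}{\sigma_m^2+\eps},
\qquad\text{and hence}\qquad
\nu^2\le\frac{(1+\theta_{2k})n}{m\sigma_m^2}\quad\text{if }\la=\la_\eps,\ \sigma_m>0.
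\end{equation}

\begin{lem}[See \cite{ZL}]\label{golden}
If $x$ is $k$-sparse, $u\in\R^n$ and $\Omega=\supp(x)\cup\mathcal L_k(u)$, then $\nn{\cH_k(u)-x}\le\phi\nn{(u-x)_\Omega}$.
\end{lem}

\subsection{Algorithms}

We study the two algorithms of \cite{B} without modification. Starting from a $k$-sparse vector $x^{(0)}$, both compute
\[
u^{(p+1)}=x^{(p)}+\la(A^\top A+\eps I)^{-1}A^\top(y-Ax^{(p)}).
\]
The next iterate is
\begin{align*}
\text{NDRT:}\quad&x^{(p+1)}=\cH_k(\Psi(u^{(p+1)})),\\
\text{NDRTP:}\quad&x^{(p+1)}\in\argmin\{\nn{y-Az}:z\ge0,\ \supp(z)\subseteq\mathcal L_k(\Psi(u^{(p+1)}))\}.
\end{align*}
We say that an algorithm \emph{converges with factor $\alpha$} if there is a constant $C_0$ such that, for $e=0$,
\[
\nn{x^{(p)}-x}\le C_0\alpha^p\nn{x^{(0)}-x}
\]
for all $p$ and all nonnegative $k$-sparse $x$ and $x^{(0)}$. The theorems of \cite{B} assert this with $C_0=1$ and some $\alpha<1$.

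\section{Analysis of Algorithms}

From now on, $x$ is nonnegative and $k$-sparse, and $y$ is given by (\ref{model}).

\subsection{Recovery guarantees}

We first express the guarantees through $\theta_{3k}$. The contraction arguments are those of \cite{ZL,F,B}, applied to the whitened matrix. The following lemma replaces the additive estimate of \cite[Lemma 3.1]{B} by a multiplicative one.

\begin{lem}\label{mult}
Let $\beta$ be as in (\ref{new}), let $\delta=\delta_{3k}<1$, and put
\[
l=\frac{1-\delta}{\sigma_1^2+\eps},\qquad L=\frac{1+\delta}{\sigma_m^2+\eps}.
\]
Then $\theta_{3k}\le\max\{1-\la l,\la L-1\}$. For $\la=2/(l+L)$, this bound equals $(\delta+\beta)/(1+\delta\beta)$.
\end{lem}

\begin{proof}
The eigenvalues of $W$ lie between $(\sigma_1^2+\eps)^{-1}$ and $(\sigma_m^2+\eps)^{-1}$. Thus $l\le v^\top P_\eps v\le L$ for every $3k$-sparse unit vector $v$. For $\la=2/(l+L)$ the bound is $(L-l)/(L+l)$, and $L/l=\frac{(1+\delta)(1+\beta)}{(1-\delta)(1-\beta)}$.
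\end{proof}

\begin{thm}\label{ndrt}
{\rm(a)} If $\alpha:=\phi\theta_{3k}<1$, then NDRT satisfies
\[
\nn{x^{(p)}-x}\le\alpha^p\nn{x^{(0)}-x}+\frac{\phi\nu}{1-\alpha}\nn e.
\]
In particular, this holds under (\ref{new}) with $\la=2/(l+L)$.

{\rm(b)} Conversely, if NDRT converges with some factor $\alpha$, then $\theta_k\le\alpha$.
\end{thm}

\begin{proof}
(a) Write $u=u^{(p+1)}$ and $\Omega=\supp(x)\cup\mathcal L_k(\Psi(u))$. Since $(A^\top A+\eps I)^{-1}A^\top=A^\top W$,
\begin{equation}\label{err}
u-x=(I-\la P_\eps)(x^{(p)}-x)+\la A^\top We.
\end{equation}
As $x\ge0$, we have $|\Psi(u)_i-x_i|\le|u_i-x_i|$ for all $i$. Also $|\Omega|\le2k$ and $|\Omega\cup\supp(x^{(p)})|\le3k$. Therefore
\begin{equation}\label{step}
\nn{(\Psi(u)-x)_\Omega}\le\theta_{3k}\nn{x^{(p)}-x}+\nu\nn e.
\end{equation}
Apply Lemma \ref{golden} to $\Psi(u)$ and iterate.

(b) Choose $S$ with $|S|=k$ and a unit eigenvector $v$ of $I-\la(P_\eps)_{SS}$ whose eigenvalue has modulus $\theta_k$. Extend $v$ by zeros, and take $x=\one_S$ and $x^{(0)}=x+tv$. For fixed $p$ and small enough $t>0$, the first $p$ iterations retain exactly the entries in $S$, and these are positive. By (\ref{err}), $\nn{x^{(p)}-x}=\theta_k^pt$. Hence $\theta_k^p\le C_0\alpha^p$ for every $p$.
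\end{proof}

For NDRTP we also need to control the nonnegative projection. Call $(\omega,\omega')$ a \emph{projection pair} for $A$ if, for all $x,e$ as above and all $\Lambda$ with $|\Lambda|=k$, every minimizer $z^*$ of $\nn{y-Az}$ over $z\ge0$ supported in $\Lambda$ satisfies
\[
\nn{z^*-x}\le\omega\nn{x_{\ol\Lambda}}+\omega'\nn e.
\]
Part (b) of the next lemma needs an upper bound on $\nn{Av}$ only when the entries of $v$ sum to zero. It therefore applies to matrices with a large mean.

\begin{lem}\label{proj}
{\rm(a) (See \cite[Theorem 3.4]{B}.)} If $\delta_{2k}<1$, then $\big((1-\delta_{2k}^2)^{-1/2},\ \sqrt{1+\delta_k}/(1-\delta_{2k})\big)$ is a projection pair.

{\rm(b)} Let $a,a'>0$. Suppose that $\nn{Av}\ge a\nn v$ for all $2k$-sparse $v$, and that $\nn{Av}\le a'\nn v$ for all $2k$-sparse $v$ with $\one^\top v=0$. Then $(\sqrt2a'/a,\ 2/a)$ is a projection pair.
\end{lem}

\begin{proof}[Proof of {\rm(b)}]
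Let $w=x_\Lambda+k^{-1}(\one^\top x_{\ol\Lambda})\one_\Lambda$. This vector is feasible because $x\ge0$. We have $\one^\top(w-x)=0$, and the Cauchy--Schwarz inequality gives $\nn{w-x}^2\le2\nn{x_{\ol\Lambda}}^2$. Thus
\[
a\nn{z^*-x}\le\nn{y-Az^*}+\nn e\le\nn{A(w-x)}+2\nn e\le\sqrt2a'\nn{x_{\ol\Lambda}}+2\nn e.\qedhere
\]
\end{proof}

\begin{thm}\label{ndrtp}
Let $(\omega,\omega')$ be a projection pair with $\rho:=\sqrt2\,\omega\theta_{3k}<1$. Then NDRTP satisfies
\[
\nn{x^{(p)}-x}\le\rho^p\nn{x^{(0)}-x}+\frac{\sqrt2\,\omega\nu+\omega'}{1-\rho}\nn e.
\]
In particular, the pair in Lemma \ref{proj}(a) qualifies if $2\theta_{3k}^2+\delta_{2k}^2<1$.
\end{thm}

\begin{proof}
Let $w=\Psi(u^{(p+1)})$, $\Lambda=\mathcal L_k(w)$ and $S=\supp(x)$. Then $\nn{w_{S\setminus\Lambda}}\le\nn{w_{\Lambda\setminus S}}=\nn{(w-x)_{\Lambda\setminus S}}$, so
\[
\nn{x_{\ol\Lambda}}\le\nn{(w-x)_{S\setminus\Lambda}}+\nn{(w-x)_{\Lambda\setminus S}}\le\sqrt2\,\nn{(w-x)_{S\cup\Lambda}}.
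\]
Combine this with (\ref{step}) and the definition of a projection pair, and iterate.
\end{proof}

\begin{rk}
For the stepsizes allowed in \cite{B}, Lemma 3.1 of that paper gives
\[
\theta_{3k}\le\delta_{3k}+\sigma_1^2-\frac{\la\sigma_1^2}{\sigma_1^2+\eps}\le\delta_{3k}+\sigma_1^2-\sigma_m^2.
\]
Also $\nu\le\la\sigma_1/(\sigma_m^2+\eps)$. Hence Theorems \ref{ndrt} and \ref{ndrtp} imply both main theorems of \cite{B}, with constants that are no larger. The left side of (\ref{new}) is at most $\delta_{3k}+\frac{m}{(1-\delta_{3k})n}(\sigma_1^2-\sigma_m^2)$, so (\ref{new}) tolerates a spread larger by a factor of order $n/m$.
\end{rk}

\subsection{Sharpness of the conditions}

To build counterexamples, we embed a small prescribed configuration in a wide matrix.

\begin{lem}\label{embed}
Fix $\eps>0$, an integer $R\ge2$ and $q\times q$ matrices $D\succeq G\succ0$. For $m>q$ there are matrices $A\in\R^{m\times Rm}$ with $AA^\top=\diag(D,RI)$ such that
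\[
A^\top A-\diag(G,I)\qquad\text{and}\qquad
P_\eps-\diag\big(G^{1/2}(D+\eps I)^{-1}G^{1/2},\ (R+\eps)^{-1}I\big)
\]
vanish on their leading $m\times m$ blocks, and their entries tend uniformly to $0$ as $m\to\infty$.
\end{lem}

\begin{proof}
Let $U$ be a concatenation of $R-1$ orthogonal $m\times m$ matrices such that distinct columns of $[I,U]$ have inner products $O(\sqrt{\log m/m})$. Independent Haar matrices have this property with positive probability, by concentration on the sphere. Put $F=((D-G)/(R-1))^{1/2}$ and
\[
A=[\,\diag(G^{1/2},I),\ \diag(F,I)U\,].
\]
The formulas for $AA^\top$ and for the leading blocks follow by multiplication. The remaining entries of $A^\top A$ and $(R+\eps)P_\eps$ differ from those of $[I,U]^\top[I,U]$ by a bounded number of terms. Each term is a bounded multiple of an entry of $U$, and so tends to $0$.
\end{proof}

\begin{thm}\label{sharp}
Let $k\ge2$, $\eps>0$ and $\delta\in(0,1)$.

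{\rm(a)} Let $\beta\in(0,1)$ satisfy $(\delta+\beta)/(1+\delta\beta)>1/\phi$, and let $R\ge2$ be an integer. There is a matrix with $n=Rm$, $\delta_{3k}\le\delta$ and this value of $\beta$ in (\ref{new}), for which no stepsize makes NDRT converge with a factor less than $1$.

{\rm(b)} Let $\theta\in(0,1)$ satisfy $2\theta^2+\delta^2>1$. There are $A$, $\la$ and $x$ with $\delta_{2k}\le\delta$ and $\theta_{3k}\le\theta$ for which noiseless NDRTP has a fixed point other than $x$.
\end{thm}

\begin{proof}
(a) Choose $\delta'\in(0,\delta)$ with $\Delta:=(\delta'+\beta)/(1+\delta'\beta)>1/\phi$. Then $1-\Delta^2<\Delta<1$. Let $J$ be the $4\times4$ permutation matrix that swaps coordinates $1,2$ and swaps coordinates $3,4$. Apply Lemma \ref{embed} with
\[
G=I+\delta'J,\qquad D=\frac{R+\eps}{1-\beta}(I-\beta J)-\eps I\succeq RI\succeq G.
\]
The eigenvalues of $AA^\top+\eps I$ are $R+\eps$ and $(R+\eps)\frac{1+\beta}{1-\beta}$, so $\beta$ has the required value. For large $m$ we have $\delta_{3k}\le\delta$. Since $J^2=I$, the leading $4\times4$ block of $\la P_\eps$ is
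\[
\mu(I+\Delta J),\qquad\mu=\frac{\la(1+\delta'\beta)}{(1+\beta)(R+\eps)}.
\]
If $\mu>2$, then $\theta_k\ge\mu-1>1$, and Theorem \ref{ndrt}(b) gives the claim.

Suppose $\mu\le2$. Let $x$ begin with $(1,0,1,0)$, followed by $k-2$ ones and then zeros. Consider iterates with entries in $[0,2]$ that agree with $x$ outside the first four coordinates. By (\ref{err}), $u_i=x_i$ for $4<i\le m$. For large $m$, independently of $\mu$, we also have $|u_i|<\Delta$ for $i>m$. On each of the pairs $\{1,2\}$ and $\{3,4\}$, the Newton step is
\[
(z_1,z_2)\mapsto(z_1,z_2)+\mu\big(1-z_1-\Delta z_2,\ \Delta(1-z_1)-z_2\big).
\]
If $\mu\le1$, it sends $(0,\Delta)$ to $(\mu(1-\Delta^2),\Delta)$, whose first entry is less than $\Delta$. Hence the iterate beginning with $(0,\Delta,0,\Delta)$ is a fixed point of NDRT. If $1<\mu\le2$, then
\[
(0,0)\mapsto(\mu,\mu\Delta)\mapsto\big(\mu(2-\mu)-\mu^2\Delta^2,\ 2\mu\Delta(1-\mu)\big).
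\]
Both entries of the middle pair exceed $\Delta$, and both entries of the last pair are at most $1-\Delta^2<\Delta$. Hence NDRT alternates between the iterates beginning with $(\mu,\mu\Delta,0,0)$ and $(0,0,\mu,\mu\Delta)$.

(b) Choose positive $\delta'<\delta$ and $\theta'<\theta$ with $2\theta'^2+\delta'^2>1$. Put
\[
c=\frac{\delta'}{\sqrt{1-\delta'^2}},\qquad v=(-1,0,c)^\top,\qquad t=\frac{\theta'\nn v}{\sqrt2}>\frac12.
\]
Note that $c=\delta'\nn v$. Two vectors of equal length are exchanged by a reflection, so there are symmetric orthogonal matrices $O_1,O_2$ with $\delta'O_1v=(0,0,c)^\top$ and $\theta'O_2v=(-t,t,0)^\top$. Set
\[
G=I-\delta'O_1,\quad N=I-\theta'O_2,\quad\la=R+\eps,\quad D=\la G^{1/2}N^{-1}G^{1/2}-\eps I,
\]
with $R$ so large that $D\succeq G$. For large $m$, Lemma \ref{embed} gives a matrix with $\delta_{2k}\le\delta$ and $\theta_{3k}\le\theta$, and the leading $3\times3$ block of $\la P_\eps$ is $N$.

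Let $x$ begin with $(1,0,1)$, followed by $k-2$ ones and then zeros. Let $z=x+v$, with $v$ extended by zeros. The Newton step from $z$ begins with $(1-t,t,1)$, and its other entries are within $o(1)$ of those of $x$. It therefore selects $\Lambda=\{2,\dots,k+1\}$. The vector $z$ is nonnegative and supported in $\Lambda$. Since $Gv=(-1,0,0)^\top$, it satisfies $A_\Lambda^\top A(z-x)=0$. Thus the projection returns $z$.
\end{proof}

Taking $\beta\ge1/\phi$ in part (a) shows that no positive bound on $\delta_{3k}$ alone guarantees linear convergence of NDRT for a given $\eps$. To remove the spread, one must use more about the matrix.

\section{Random Measurement Matrices}

\subsection{Recovery under an effective rank condition}

In this subsection,
\begin{equation}\label{rand}
A=b\one^\top+TZ,\qquad n\ge3m,
\end{equation}
where $b\in\R^m$ and $0\ne T\in\R^{m\times m}$ are fixed. The entries of $Z\in\R^{m\times n}$ are independent copies of a variable with mean $0$, variance $1$ and subgaussian norm at most $K$. Constants $c,C$, with or without subscripts, are positive and depend only on $K$. We need two known estimates.

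\begin{lem}\label{tools}
Let $Y\in\R^{m\times N}$ have i.i.d.\ entries with mean $0$, variance $1$ and subgaussian norm at most $2K$.

{\rm(a) (See \cite{RV1}.)} If $N\ge1.2m$, then all $m$ singular values of $Y$ lie in $[c\sqrt N,C\sqrt N]$ with probability at least $1-Ce^{-cN}$.

{\rm(b) (See \cite{RV2,KR}.)} If $Q\succeq0$ is fixed, $\tr Q\ge\varrho\nn Q$ and $0<\zeta<1$, then
\[
\Pr\big(\nn{Y^\top QY-(\tr Q)I}>\zeta\tr Q\big)\le2\cdot9^Ne^{-c\zeta^2\varrho}.
\]
\end{lem}

Part (b) is the Hanson--Wright inequality for $Yv$, with $\nn Q_F^2\le\nn Q\tr Q$, followed by a union bound over $v$ in a $1/4$-net of the unit sphere of $\R^N$.

The next theorem is the key estimate. Lemma \ref{tools}(b) cannot be applied with $Q=T^\top WT$, because $W$ depends on $Z$. We therefore remove the columns in $S$ from $W$, a block form of the leave-one-out device of random matrix theory, and show that the resulting scale is almost the same for all $S$.

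\begin{thm}\label{wric}
Let $s\in[n]$, $0<\eta<1$ and $r\ge C_*\eta^{-2}s\log(en/s)$. With probability at least $1-Ce^{-c\eta^2r}$, the following holds for the matrix (\ref{rand}): for every $\eps>0$ with $r_\eps\ge r$, the stepsize $\la=\la_\eps$ gives $\theta_s\le\eta$.
\end{thm}

\begin{proof}
The constant $C_*$ is chosen last and is large. Since $r_\eps\le m$, we may assume $r\le m$. With $\ell=s\log(en/s)$, we then have
\[
\binom ns\le e^\ell,\qquad\max\{s,\log(en)\}\le\ell\le\frac{\eta^2r}{C_*}\le\frac n{C_*},\qquad\eta^{-1}\le n.
\]

\emph{Step 1: comparison with the population matrix.} Let $\Sigma=\E AA^\top=n(bb^\top+TT^\top)$. For $S=\emptyset$ or $|S|=s$, let $\cE_S$ be the event
\begin{equation}\label{good}
c_1\Sigma\preceq A_{\ol S}A_{\ol S}^\top\preceq C_1\Sigma,
\end{equation}
where $c_1\le1\le C_1$. We claim that $\Pr(\cE_S)\ge1-Ce^{-cn}$ for suitable $c_1,C_1$.

Form $\lfloor|\ol S|/2\rfloor\ge0.4n\ge1.2m$ disjoint pairs of columns of $Z_{\ol S}$. Let the columns of $Y$ be the differences within these pairs, divided by $\sqrt2$. (Differences of rows are used to remove a bias in \cite{SJC}.) By Lemma \ref{tools}(a), with probability at least $1-Ce^{-cn}$ we have $\nn{Z_{\ol S}}\le C\sqrt n$ and $\nn{Y^\top w}\ge c\sqrt n\nn w$ for all $w$. On this event, every vector $g=t\one+Z_{\ol S}^\top w$ satisfies
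\[
\nn g\ge\nn{Y^\top w}\ge c\sqrt n\nn w,\qquad
|t|\,|\ol S|^{1/2}\le\nn g+C\sqrt n\nn w\le C\nn g.
\]
Together with the triangle inequality, this shows that $\nn g^2$ lies between two constant multiples of $n(t^2+\nn w^2)$. Taking $t=b^\top v$ and $w=T^\top v$ for $v\in\R^m$ proves the claim. By a union bound, $\cE=\bigcap_S\cE_S$ has probability at least $1-Ce^{-cn}$.

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\Sigma$, and put
\[
d(\eps)=\sum_i\frac{\mu_i}{\mu_i+\eps},\qquad h(\eps)=\frac{\mu_1}{\mu_1+\eps}.
\]
On $\cE$ we have $c_1\mu_i\le\sigma_i^2\le C_1\mu_i$, so $\sum_ip_i\le C_1d(\eps)$ and $p_1\ge c_1h(\eps)$. Every $\eps$ with $r_\eps\ge r$ then belongs to the deterministic set
\[
\mathcal I=\{\eps>0:d(\eps)\ge(c_1/C_1)\,r\,h(\eps)\}.
\]

\emph{Step 2: a fixed $\eps\in\mathcal I$.} Write $d=d(\eps)$, $h=h(\eps)$ and $\zeta=\eta/30$. Define
\[
W_S=(A_{\ol S}A_{\ol S}^\top+\eps I)^{-1},\qquad Q_S=T^\top W_ST,\qquad t_S=\tr Q_S.
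\]
The matrix $[b,T]^\top(\Sigma+\eps I)^{-1}[b,T]$ has norm $h/n$ and trace $d/n$. On $\cE_S$, the matrix $W_S$ lies between $C_1^{-1}(\Sigma+\eps I)^{-1}$ and $c_1^{-1}(\Sigma+\eps I)^{-1}$. Consequently,
\begin{equation}\label{scale}
\nn{Q_S}\le\frac{Ch}n,\qquad b^\top W_Sb\le\frac{Ch}n,\qquad t_S\ge\frac{d-h}{C_1n}\ge\frac{crh}n.
\end{equation}
Let $|S|=s$. The matrix $Q_S-Q_\emptyset$ has rank at most $s$ and satisfies $0\preceq Q_S-Q_\emptyset\preceq Q_S$. Hence $0\le t_S-t_\emptyset\le s\nn{Q_S}$. Since $s/r\le\eta^2/C_*$, (\ref{scale}) shows that on $\cE$,
\begin{equation}\label{same}
t_\emptyset\le t_S\le(1+\zeta)t_\emptyset,\qquad s\,b^\top W_Sb\le\zeta^2t_S.
\end{equation}

Both $\cE_S$ and $Q_S$ depend only on $Z_{\ol S}$. Condition on $Z_{\ol S}$ and, on $\cE_S$, apply Lemma \ref{tools}(b) to $Z_S$ with $\varrho=cr$. After a union bound, we obtain
\begin{equation}\label{conc}
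\nn{Z_S^\top Q_SZ_S-t_SI}\le\zeta t_S\qquad\text{for all }|S|=s,
\end{equation}
on $\cE$ outside an event of probability at most $2\cdot9^se^\ell e^{-c\zeta^2r}\le2e^{-c_2\eta^2r}$.

Now $W_S^{1/2}A_S=W_S^{1/2}TZ_S+W_S^{1/2}b\one^\top$. By (\ref{conc}), the singular values of the first term lie between $(1-\zeta)\sqrt{t_S}$ and $(1+\zeta)\sqrt{t_S}$. By (\ref{same}), the second term has norm at most $\zeta\sqrt{t_S}$. Thus the eigenvalues of all the matrices $G_S=A_S^\top W_SA_S$ lie in the single interval
\[
\big[(1-2\zeta)^2t_\emptyset,\ (1+2\zeta)^2(1+\zeta)t_\emptyset\big].
\]
The ratio of its endpoints is at most $e^{10\zeta}\le1+\eta/2$. The Woodbury identity gives
\[
(P_\eps)_{SS}=A_S^\top(W_S^{-1}+A_SA_S^\top)^{-1}A_S=G_S(I+G_S)^{-1}.
\]
The map $t\mapsto t/(1+t)$ is increasing and does not increase the ratio of the endpoints. Hence the eigenvalues of all $(P_\eps)_{SS}$ lie in one interval $[a,(1+\eta/2)a]$ with $a>0$. This interval contains every diagonal entry of $P_\eps$, and therefore their average $1/\la_\eps$. It follows that $\theta_s\le\eta/2$ for $\la=\la_\eps$.

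\emph{Step 3: all $\eps$ at once.} The matrices $M_\eps=\la_\eps P_\eps$ have a common eigenbasis. Their eigenvalues are $n\pi_1,\dots,n\pi_m$ and zeros, where $\pi_i=p_i/\sum_jp_j$. Let a dot denote differentiation with respect to $\log\eps$. Then
\[
\dot p_i=-p_i(1-p_i),\qquad\dot\pi_i=\sum_j\pi_i\pi_j(p_i-p_j).
\]
Whenever $p_i>p_j$, we have $\pi_i\pi_j(p_i-p_j)\le(p_j/p_i)(p_i-p_j)\le p_j(1-p_j)$. On $\cE$, this yields
\[
|\dot\pi_i|\le m\sum_j\frac{\sigma_j^2\eps}{(\sigma_j^2+\eps)^2}\le Cm\sum_j\frac{\mu_j\eps}{(\mu_j+\eps)^2}=-Cm\,\dot d(\eps).
\]
Integration gives $\nn{M_\eps-M_{\eps'}}\le C_2n^2|d(\eps)-d(\eps')|$. Since $0\le d\le m$, there is a deterministic set $\mathcal N\subseteq\mathcal I$ of at most $Cn^3/\eta\le Cn^4$ points such that $d(\mathcal N)$ is an $\eta/(2C_2n^2)$-net of $d(\mathcal I)$. Apply Step 2 at each point of $\mathcal N$. On the resulting event, $\theta_s\le\eta$ for all $\eps\in\mathcal I$. The total failure probability is at most $Ce^{-cn}+Cn^4e^{-c_2\eta^2r}\le Ce^{-c\eta^2r}$.
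\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let $A$ be given by (\ref{rand}) and let $r\ge Ck\log(en/k)$. With probability at least $1-Ce^{-cr}$, the following statements hold with $\la=\la_\eps$, for every $\eps>0$ with $r_\eps\ge r$, every nonnegative $k$-sparse $x$, every $k$-sparse $x^{(0)}$ and every noise vector $e$.

{\rm(a)} NDRT satisfies
\[
\nn{x^{(p)}-x}\le2^{-p}\nn{x^{(0)}-x}+2\nu\nn e.
\]

{\rm(b)} If $\nn T_F^2\ge r\nn T^2$, then NDRTP satisfies
\[
\nn{x^{(p)}-x}\le2^{-p}\nn{x^{(0)}-x}+\big(7\nu+5/\nn T_F\big)\nn e.
\]
\end{thm}

\begin{proof}
Theorem \ref{wric} with $s=3k$ gives $\theta_{3k}\le1/10$, so (a) follows from Theorem \ref{ndrt}.

For (b), let $\Pi$ be the orthogonal projector onto $b^\perp$. Then $\nn{\Pi T}\le\nn T$ and $\nn{\Pi T}_F^2\ge\nn T_F^2-\nn T^2\ge(1-1/r)\nn T_F^2$. Apply Lemma \ref{tools}(b) with $\zeta=1/10$ to every $Z_S$ with $|S|=2k$, for $Q=T^\top T$ and for $Q=T^\top\Pi T$. With probability at least $1-Ce^{-cr}$, all $2k$-sparse $v$ satisfy
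\[
\nn{Av}\ge\nn{\Pi TZv}\ge\tfrac23\nn T_F\nn v,\qquad\nn{TZv}\le\tfrac43\nn T_F\nn v.
\]
Since $Av=TZv$ when $\one^\top v=0$, Lemma \ref{proj}(b) gives the projection pair $(2\sqrt2,\ 3/\nn T_F)$. Theorem \ref{ndrtp} applies with $\rho\le2/5$.
\end{proof}

By (\ref{count}), part (a) applies as soon as $2r$ singular values of $A$ exceed $\sqrt\eps$, however widely they are spread. For matrices with independent entries, the theorem takes the following form.

\begin{cor}\label{iid}
Let $A=b\one^\top+Z/\sqrt m$ with $Ck\log(en/k)\le m\le n/3$. With probability at least $1-Ce^{-cm}$, both NDRT and NDRTP with $\la=\la_\eps$ satisfy
\[
\nn{x^{(p)}-x}\le2^{-p}\nn{x^{(0)}-x}+C\nn e
\]
for all $0<\eps\le n/m$. If $b=0$, this holds for all $\eps>0$.
\end{cor}

\begin{proof}
By (\ref{good}) with $S=\emptyset$, we have $\sigma_m^2\ge c_1n/m$. For $\eps\le n/m$, it follows that $r_\eps\ge mp_m\ge cm$. If $b=0$, then also $\sigma_1^2\le C_1n/m$, so $r_\eps\ge m\sigma_m^2/\sigma_1^2\ge cm$ for all $\eps$. Apply Theorem \ref{main} with $r=cm$. Here $\nn T_F=1$, and $\nu\le C$ by (\ref{nu}).
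\end{proof}

This noise constant is independent of the dimensions. The corresponding constants in \cite{B} are at least $\sigma_m^2/\sigma_1$, which has order $\sqrt{n/m}$ under (\ref{old}).

\subsection{Necessity of the effective rank condition}

\begin{thm}\label{lower}
Let $A\ne0$. If NDRT converges with factor $\alpha<1$ for some $\eps,\la>0$, then
\[
r_\eps\ge\frac{1-\alpha}{1+\alpha}\,k.
\]
If $A=TZ$ with $T\ne0$ and $Z$ standard Gaussian, then with probability at least $1-Ce^{-c\sqrt n}$ the same implication holds for all $\eps,\la,\alpha$ with $ck\log(en/k)$ in place of $k$ on the right. Here $c$ and $C$ are absolute constants.
\end{thm}

\begin{proof}
Let $v$ be a unit right singular vector for $\sigma_1$. Theorem \ref{ndrt}(b) gives $\theta_k\le\alpha$. Averaging the diagonal of $\la P_\eps$ yields $\la\tr P_\eps\ge(1-\alpha)n$. Since $P_\eps\succeq p_1vv^\top$, we also have $\la p_1\nn{\cH_k(v)}^2\le1+\alpha$. Hence
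\[
r_\eps\ge\frac{1-\alpha}{1+\alpha}\,n\nn{\cH_k(v)}^2.
\]
As $n\nn{\cH_k(v)}^2\ge k$, this proves the first claim, and also the second when $n/k$ is bounded.

In the Gaussian case, rotation invariance allows us to take $v=g/\nn g$ with $g$ standard Gaussian. If $n/k$ is large, then $\Pr(g_i^2\ge\frac12\log(n/k))\ge2\sqrt{k/n}$. By the Chernoff bound, at least $\sqrt{kn}\ge k$ indices satisfy this inequality, except with probability $e^{-\sqrt n/4}$. Also $\nn g^2\le2n$ except with probability $e^{-cn}$. On these events, which do not involve $\eps$ or $\la$, we have $n\nn{\cH_k(v)}^2\ge\frac14k\log(n/k)$.
\end{proof}

\begin{rk}
The first claim and its proof also apply to ReLU-thresholding with the gradient direction, with $A^\top A$ in place of $P_\eps$ and the stable rank in place of $r_\eps$. A $0/1$ matrix in which at least a third of the entries are ones has stable rank at most $3$. For fair Bernoulli matrices, therefore, with high probability no constant stepsize gives the gradient method a factor below $(k-3)/(k+3)$. By Corollary \ref{iid}, the Newton direction attains the factor $1/2$ on the same matrices.
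\end{rk}

\subsection{Standard Gaussian matrices}

For the ensemble used in the experiments of \cite{B}, we can allow every $m\le n$ and give explicit constants. The next theorem shows that, in expectation, the spread can be deleted from the bound $\theta_s\le\delta_s+\sigma_1^2-\sigma_m^2$ at no cost.

\begin{thm}\label{gauss}
Let $A$ have independent $\mathcal N(0,1/m)$ entries, let $\eps>0$ be fixed, and let $\la=\la_\eps$. For every $s$ and every nondecreasing convex function $\psi\ge0$,
\[
\E\psi(\theta_s)\le\E\psi(\delta_s).
\]
If $m\ge48k\big(1+\sqrt{2\log(en/(3k))}\big)^2$, then Theorems \ref{ndrt}(a) and \ref{ndrtp} both apply with probability at least $1-Ce^{-cm}$, where $c$ and $C$ are absolute constants.
\end{thm}

\begin{proof}
The function $\Phi(M)=\psi(\max_{|S|\le s}\nn{I-M_{SS}})$ is convex. For a Haar orthogonal matrix $O$, the function $f(w)=\E\Phi(O^\top\diag(w)O)$ is therefore convex, and it is invariant under permutations of $w$. Let $w$ and $w'$ list the eigenvalues of $\la_\eps P_\eps$ and of $M'=nA^\top A/\nn A_F^2$ in decreasing order. Both lists sum to $n$. For $i\le m$, the ratio $w_i'/w_i$ is proportional to $\sigma_i^2+\eps$ and so is nonincreasing. Thus $w'$ majorizes $w$, and $w$ is a convex combination of permutations of $w'$. By rotation invariance,
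\[
\E\psi(\theta_s)=\E f(w)\le\E f(w')=\E\Phi(M').
\]
The variable $\nn A_F^2$ has mean $n$ and is independent of $M'$, so $M'=\E[A^\top A\mid M']$. Jensen's inequality gives $\E\Phi(M')\le\E\psi(\delta_s)$.

For $|S|=3k$, the singular values of $A_S$ lie within $\sqrt{3k/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$ \cite[Theorem 9.26]{FR}. Under the assumption on $m$, a union bound gives
\[
\Pr\big(\delta_{3k}>(5/4+t)^2-1\big)\le2e^{-mt^2/2},\qquad t>0.
\]
Since $(5/4)^2-1<0.57$, the function $\psi(t)=\max\{t-0.57,0\}$ satisfies $\E\psi(\delta_{3k})\le Ce^{-cm}$. By the first part and Markov's inequality, both $\theta_{3k}$ and $\delta_{3k}$ are at most $0.575<1/\sqrt3$ with probability at least $1-Ce^{-cm}$.
\end{proof}

\section{Conclusion}

For deterministic matrices, (\ref{new}) describes the exact boundary of linear convergence of NDRT in terms of the RIC and the relative spread $\beta$. For subgaussian matrices with an arbitrary mean column and arbitrary row mixing, the spread condition can be replaced by the requirement that $r_\eps$ have order $k\log(en/k)$, and this order is necessary for centered Gaussian matrices. The stepsize $n/\tr P_\eps$ and the effective rank can both be computed from $A$.

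The guarantees are uniform over signals and starting points, and their constants are too large to account for the sparsity levels reached in the simulations of \cite{B}. For NDRTP, sharpness was shown only in terms of $(\theta_{3k},\delta_{2k})$ at a given stepsize. We have not determined its exact boundary in terms of $(\delta_{3k},\beta)$, nor whether the stable rank assumption in Theorem \ref{main}(b) is needed.

\end{document}
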